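# The Price of Deterministic Probing in Online Optimization under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct-search methods for time-varying optimization probe the loss along random directions, whereas many model-free controllers use a fixed probing signal. We determine what the randomness is worth. Consider losses on $\mathbb R^p$ that have $L$-Lipschitz gradients, change by at most $d$ per step, and can be evaluated once per step. Gaussian probing is known to track stationary points to accuracy $O(\sqrt{pLd})$. We prove that the best accuracy of a deterministic algorithm is $\Theta(\sqrt{pLd}\,\log p)$. The lower bound holds at every time step, for adaptive algorithms with exact measurements, and even for strongly convex losses with condition number two. The upper bound is attained by a direct search that only compares consecutive measurements. If each probe may take one of $m\le\log^2p$ random values, the optimal accuracy is $\Theta(\sqrt{pLd/m}\,\log p)$. In particular, about $2\log\log p$ random bits every $8p$ steps recover the guarantee of Gaussian probing. As an application, we separate deterministic from randomized controllers for optimal equilibrium selection.

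## 1. Introduction

### 1.1. Motivation

Consider the problems
$$
\min_{u\in\mathbb R^p}\Phi_t(u),\qquad t=0,1,2,\dots,
$$
and suppose that a single value of $\Phi_t$ can be measured before the loss changes. Robert and Bianchin [1] proposed a simple method for this setting: perturb the decision along a Gaussian direction, and keep the perturbation if the measurement does not increase. If the gradients are $L$-Lipschitz and $|\Phi_{t+1}-\Phi_t|\le d$, their analysis bounds the long-run average gradient norm by $O(\sqrt{pLd})$.

That analysis allows the drift and the oracle errors to be chosen in the worst possible way. Probability enters only through the probing direction. We ask whether the same accuracy can be reached with probes that are predictable, as periodic dithers are.

The static theory suggests that it can. For a fixed smooth loss in high dimension, coordinate finite differences are optimal up to a constant, even among randomized methods [5, 6]. We show that drift changes the answer. A deterministic method examines different directions at different, known times. The gradient can therefore avoid each direction just when it is examined, while remaining large. The cost of this effect turns out to be exactly a factor $\log p$.

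### 1.2. Related works

Measuring drift in the supremum norm goes back to Besbes, Gur, and Zeevi [3]. Roy et al. [4] bound the gradient size for nonstationary nonconvex problems with multi-point feedback. The closest works are [1] and its sequel [2], which analyzes a one-point variant. The bandit methods in these works are randomized. We are not aware of earlier bounds specific to deterministic methods in the model of [1].

For static problems, separations between deterministic and randomized algorithms are known for derivative-only oracles in one dimension [7], for nonsmooth losses [8], and for losses with small curvature trace [6]. On the full smooth class with value queries, the lower bound of Xia and Yuan [5] excludes a separation in high dimension (see also [6, Table 1]). Within directional direct search, the standard evaluation bounds are $O(p^2\varepsilon^{-2})$ for deterministic polling [9] and $O(p\varepsilon^{-2})$ for random polling [10, 11]. That comparison concerns one family of methods, while our lower bound covers all algorithms.

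We use several existing ideas.

- Summing probing directions according to the outcomes of comparisons is the principle of one-bit gradient estimation [12]. Our directions come from Kashin's theorem [13, 14].
- The upper bound uses the dyadic decomposition behind the Rademacher–Menshov inequality [15]. A related logarithm, due to triangular truncation, appears in cyclic coordinate descent on quadratics [16].
- The lower bound fixes the replies first and fits the losses afterwards, as in [7]. Its logarithmic profile is suggested by the extremal examples for the Rademacher–Menshov inequality.
- The fitting step is a time-dependent version of the convex-envelope extension formula of Azagra, Le Gruyer, and Mudarra [17].

### 1.3. Statement of contributions

First, we give a comparison-based method whose only randomness is the choice of one of $m$ starting positions in a fixed list of directions. We bound its stationarity error under drift and oracle errors (Theorem 3.1). The method is deterministic for $m=1$.

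Second, we show that every sequence of queries admits a slowly drifting perturbation that vanishes at each query and has a large gradient there (Theorem 4.3). The main new ingredient is a multiscale average of projections (Lemma 4.1), which requires no structure in the queries. The two results match and determine the price of determinism (Theorem 4.4).

Third, we transfer the separation to strongly convex losses and to feedback optimization.

### 1.4. Comparison with related methods

Table 1 lists the long-run accuracies. Rows 3 and 4 match, and both exceed Rows 1 and 2 by a factor $\log p$. Rows 5 and 6 match until the accuracy of Gaussian probing is reached. The *width* in Row 6 counts the possible values of a probe (Definition 2.2).

| | Method | Randomness | Average gradient norm |
|---|---|---|---|
| 1 | Two-point search [1] | Gaussian vector every 2 steps | $O(\sqrt{pLd})$ |
| 2 | One-point search [2] | Gaussian vector every step | $O(\sqrt{pLd})$ |
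| 3 | **Algorithm 1, $m=1$** | None | $O(\sqrt{pLd}\log p)$ |
| 4 | **Any deterministic algorithm** | None | $\Omega(\sqrt{pLd}\log p)$ |
| 5 | **Algorithm 1** | $\log m$ bits every $8p$ steps | $O\big(\sqrt{pLd}\,(1+\log p/\sqrt m)\big)$ |
| 6 | **Any algorithm of width $m\le p^{1/4}$** | At most $m$ values per probe | $\Omega(\sqrt{pLd/m}\,\log p)$ |

*Table 1. Tracking guarantees for large $p$, with one exact evaluation per step and drift at most $d$. Rows 3–6 are proved here.*

### 1.5. Paper organization and notation

Section 2 states the problem. Section 3 analyzes the method, and Section 4 proves the matching lower bound. Section 5 treats control systems, and Section 6 concludes. Two auxiliary lemmas are in Appendix A.

Logarithms are in base two, norms are Euclidean, and $(a)_+=\max\{a,0\}$. Time indices are nonnegative integers. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The symbols $c,c_0,C,\kappa,p_0$ denote positive universal constants.

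## 2. Problem formulation

We adopt the model of [1].

**Assumption 2.1 (Regularity of the losses).** Every $\Phi_t:\mathbb R^p\to\mathbb R$ is $L$-smooth, and there is $\Phi_{\rm low}\in\mathbb R$ with $\Phi_t\ge\Phi_{\rm low}$ for all $t$.

At time $t$, an algorithm selects $u_t$ as a function of its earlier measurements and of a random seed. It then measures $\tilde\Phi_t(u_t)$. It is *deterministic* if it does not use the seed. The sequences $\{\Phi_t\}$ and $\{\tilde\Phi_t\}$ are fixed before the seed is drawn. Set $\Delta=\Phi_0(u_0)-\Phi_{\rm low}$ and
$$
d_t=\sup_u|\Phi_{t+1}(u)-\Phi_t(u)|,\qquad b_t=\sup_u|\tilde\Phi_t(u)-\Phi_t(u)|,
$$
with cumulative sums $D_T=\sum_{t<T}d_t$ and $B_T=\sum_{t<T}b_t$.

For $L,d>0$, let $\mathcal F(p,L,d)$ be the class of problems that satisfy Assumption 2.1 with $d_t\le d$ and $b_t=0$ for all $t$. The *resolution* of an algorithm $\mathsf A$, which may know $p$, $L$, and $d$, is
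$$
\operatorname{Res}(\mathsf A)=\sup_{\mathcal F(p,L,d)}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_t(u_t)\|.
$$

Our benchmark is the Gaussian method of [1] with probing radius $4\sqrt{d/L}$. By [1, Theorem 3.1], its long-run average over even times is at most $2\sqrt{2\pi pLd}$. By smoothness and Lemma A.1, each odd-time term exceeds the preceding term by at most $6\sqrt{Ld}$. Hence
$$
\operatorname{Res}(\text{Gaussian probing})\le 9\sqrt{pLd}.\tag{2.1}
$$

The next notion interpolates between deterministic and Gaussian probing.

**Definition 2.2 (Width).** An algorithm has *width at most $m$* if there are sets $U_t\subset\mathbb R^p$ with $|U_t|\le m$ such that, when all measurements equal zero, $u_t\in U_t$ almost surely for every $t$.

**Example 2.3 (Illustrative probing schemes).**

*(i)* Every deterministic algorithm has width one. This includes sinusoidal dithers, finite differences, and interpolation-based methods.

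*(ii)* An algorithm that uses $r$ random bits in total has width at most $2^r$.

*(iii)* Suppose that an algorithm draws one of $m$ probing patterns afresh in every period, and that its base point stays still under constant measurements. Then it has width at most $m$.

**Problem 2.4 (Price of deterministic probing).** Determine the infimum $\operatorname{Res}_{\rm det}$ of the resolution over deterministic algorithms, and its infimum $\operatorname{Res}_m$ over algorithms of width at most $m$.

## 3. Online direct search with a fixed list of directions

### 3.1. Method description and stationarity guarantees

Kashin's theorem ([13]; see [14, Lecture 4]) provides a universal $\kappa\in(0,1]$ with the following property. For every $p$, there are orthonormal bases $\{e_i\}$ and $\{e_i'\}$ of $\mathbb R^p$ such that
$$
\sum_i|\langle g,e_i\rangle|+\sum_i|\langle g,e'_i\rangle|\ge\kappa\sqrt p\,\|g\|\qquad\text{for all }g\in\mathbb R^p.
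$$
The bases are not explicit, but they depend only on $p$ and may be public.

Put $n=4p$, and let $v_0,\dots,v_{n-1}$ list the vectors $\pm e_i,\pm e_i'$ in any order, with indices read modulo $n$. For every $g$ and every $S\subset\{0,\dots,n-1\}$,
$$
\sum_j\langle g,v_j\rangle^2=4\|g\|^2,\qquad
\sum_j(-\langle g,v_j\rangle)_+\ge\kappa\sqrt p\,\|g\|,\qquad
\Big\|\sum_{j\in S}v_j\Big\|\le2\sqrt p.\tag{3.1}
$$
For an integer $1\le m\le n$, define the set of *phases*
$$
\Sigma_m=\{0,\nu,\dots,(m-1)\nu\},\qquad\nu=\lfloor n/m\rfloor.
$$

> **Algorithm 1 (Online direct search with deferred moves).**
> **Require:** initial point $\bar u_0$, probing radius $\delta>0$, number of phases $m$.
>
> For each sweep $k=0,1,\dots$:
> 1. Draw $\sigma_k$ uniformly from $\Sigma_m$, independently of the past.
> 2. For $i=0,\dots,n-1$ and $t=2nk+2i$, measure at $u_t=\bar u_k$ and then at $u_{t+1}=\bar u_k+\delta v_{i+\sigma_k}$. Accept $i$ if $\tilde\Phi_{t+1}(u_{t+1})<\tilde\Phi_t(u_t)$.
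> 3. Set $\bar u_{k+1}=\bar u_k+\delta\sum_{i\text{ accepted}}v_{i+\sigma_k}$.

The test in Step 2 is that of [1], except that ties are rejected. The accepted moves are applied together at the end of the sweep. As a result, the gradients at the base point during a sweep do not depend on the phase of that sweep.

**Theorem 3.1 (Stationarity guarantees of Algorithm 1).** *Let Assumption 2.1 hold, let $T$ be a positive multiple of $8p$, and set $\Lambda=8+(\log p)/\sqrt m$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_t(u_t)\|
\le\frac{\sqrt p}{\kappa}\left[\frac{8(\Delta+2D_T+B_T)}{\delta T}+5L\delta+24\Lambda\sqrt{\frac{LD_T}{T}}\right].\tag{3.2}
$$

*Proof.* Fix a sweep $k$, put $\tau=2nk$, and condition on the earlier phases. Let $D^{(k)}$ and $B^{(k)}$ be the sums of $d_t$ and $b_t$ over $\tau\le t<\tau+2n$. For $0\le i<n$ and $t=\tau+2i$, define
$$
g_i=\nabla\Phi_t(\bar u_k),\qquad X_i=\delta\langle g_0,v_{i+\sigma_k}\rangle,\qquad Y_i=\tilde\Phi_{t+1}(u_{t+1})-\tilde\Phi_t(u_t).
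$$
By smoothness and the definitions of $d_t$ and $b_t$,
$$
|X_i-Y_i|\le\delta\,|\langle g_i-g_0,v_{i+\sigma_k}\rangle|+\tfrac L2\delta^2+d_t+b_t+b_{t+1}.
$$

The vectors $g_i$ do not depend on $\sigma_k$. By Lemma A.1, they satisfy the hypothesis of Lemma A.2 with $a_i=4L(d_{\tau+2i}+d_{\tau+2i+1})$, and $\sum_ia_i=4LD^{(k)}$. Lemma A.2 and the Cauchy–Schwarz inequality give
$$
\mathbb E\sum_i|X_i-Y_i|\le8\delta\Lambda\sqrt{pLD^{(k)}}+2pL\delta^2+D^{(k)}+B^{(k)}.\tag{3.3}
$$

For real $X$ and $Y$, checking the four sign patterns shows that $X\mathbf 1_{\{Y<0\}}\le-(-X)_++|X-Y|$. Each direction is used once in the sweep, so (3.1) yields
$$
\langle g_0,\bar u_{k+1}-\bar u_k\rangle=\sum_iX_i\mathbf 1_{\{Y_i<0\}}\le-\kappa\delta\sqrt p\,\|g_0\|+\sum_i|X_i-Y_i|.\tag{3.4}
$$
Also by (3.1), $\|\bar u_{k+1}-\bar u_k\|\le2\delta\sqrt p$. Therefore
$$
\Phi_{\tau+2n}(\bar u_{k+1})\le\Phi_\tau(\bar u_k)+\langle g_0,\bar u_{k+1}-\bar u_k\rangle+2pL\delta^2+D^{(k)}.
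$$
Combining this with (3.3) and (3.4), and taking total expectations, we obtain
$$
\begin{aligned}
\kappa\delta\sqrt p\;\mathbb E\|\nabla\Phi_\tau(\bar u_k)\|\le{}&\mathbb E\big[\Phi_\tau(\bar u_k)-\Phi_{\tau+2n}(\bar u_{k+1})\big]+4pL\delta^2\\
&+2D^{(k)}+B^{(k)}+8\delta\Lambda\sqrt{pLD^{(k)}}.
\end{aligned}
$$

Sum over the $K=T/(8p)$ sweeps and use $\sum_k\sqrt{D^{(k)}}\le\sqrt{KD_T}$. This gives
$$
\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi_{2nk}(\bar u_k)\|\le\frac{\sqrt p}\kappa\left[\frac{8(\Delta+2D_T+B_T)}{\delta T}+4L\delta+8\Lambda\sqrt{\frac{8LD_T}T}\right].
$$
At every time $t$ of sweep $k$, smoothness and Lemma A.1 give
$$
\|\nabla\Phi_t(u_t)\|\le\|\nabla\Phi_{2nk}(\bar u_k)\|+L\delta+2\sqrt{LD^{(k)}}.
$$
The last two terms average to at most $L\delta+2\sqrt{8pLD_T/T}$. Since $\kappa\le1$ and $\Lambda\ge8$, (3.2) follows. ∎

In (3.2), the logarithm multiplies only the drift. For $m=1$, the bound involves no expectation, so it also holds when the losses react to the past decisions.

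### 3.2. Iteration complexity and resolution

**Corollary 3.2 (Iteration complexity and resolution of Algorithm 1).**

*(a) In the setting of Theorem 3.1, let $\delta=\kappa\varepsilon/(20L\sqrt p)$. The left-hand side of (3.2) is at most $\varepsilon$ whenever*
$$
T\ge\frac{640\,pL\Delta}{\kappa^2\varepsilon^2}\qquad\text{and}\qquad\frac{\Lambda^2D_T+B_T}{T}\le\frac{\kappa^2\varepsilon^2}{96^2\,pL}.
$$

*(b) Algorithm 1 has width at most $m$. With $\delta=\sqrt{d/L}$, its resolution is at most $27\kappa^{-1}\Lambda\sqrt{pLd}$.*

*Proof.* For (a), split the first term of (3.2) into the parts containing $\Delta$ and $2D_T+B_T$. Each of the resulting four terms is at most $\varepsilon/4$.

For (b), zero measurements cause every index to be rejected. The base point then stays at $\bar u_0$, and each query has at most $m$ possible values. Next, put $D_T\le Td$ and $B_T=0$ in (3.2), and let $T\to\infty$. The bound tends to $\kappa^{-1}(21+24\Lambda)\sqrt{pLd}$, and $21\le3\Lambda$. Other horizons are handled by rounding $T$ up to a multiple of $8p$. ∎

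Thus deterministic comparisons suffice for the complexity $O(p\varepsilon^{-2})$ and for the oracle-error tolerance of [1, Theorem 3.2]. This is consistent with [9], because $\bar u_{k+1}$ need not be a polled point. The admissible drift, however, is smaller by a factor of order $\log^2p$. We show next that no deterministic algorithm avoids this loss.

## 4. Fundamental limits of predictable probing

We build a drifting function that vanishes at prescribed queries. We first choose its gradients at those queries, and then extend these data to all of $\mathbb R^p$.

### 4.1. Gradients that avoid the probes

Call a pair of positive integers $(p,m)$ *admissible* if either $m=1$, or $p\ge p_0$ and $m\le p^{1/4}$. Here $p_0$ is a sufficiently large universal constant.

**Lemma 4.1 (Evasive gradient sequence).** *Let $(p,m)$ be admissible and put $R=\sqrt{p/m}\,\log(2p)$. For each $t$, let $U_t,\Gamma_t\subset\mathbb R^p$ have at most $m$ elements each. Then there are vectors $G_t$ such that, for all $s$ and $t$:*

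1. *$c_0R\le\|G_t\|\le R$;*
2. *$\langle G_t,\gamma\rangle\ge0$ for all $\gamma\in\Gamma_t$;*
3. *$\|G_t-G_s\|\le\sqrt{|t-s|}$;*
4. *$|\langle G_s,x'-x\rangle|\le\sqrt{|t-s|}\,\|x'-x\|$ for all $x\in U_s$ and $x'\in U_t$.*

*Proof.* If $p<p_0$, then $m=1$. Fix a unit vector $e$ and take $G_t=\pm e/2$, with the sign chosen to satisfy property 2. The other properties hold if $c_0$ is small enough. From now on, let $p\ge p_0$.

*Step 1: averaged projections.* Put
$$
J=\lfloor\tfrac14\log p\rfloor,\qquad\ell_0=2^J,\qquad\mathcal L=\{2^{J+1},2^{J+2},\dots,2^{2J}\}.
$$
There are $J$ scales $\ell\in\mathcal L$. They satisfy $p^{1/4}/2<\ell_0<\ell\le\sqrt p$.

For $\ell\in\mathcal L$ and a time $a$, let $P_{\ell,a}$ be the orthogonal projection onto the span of
$$
\bigcup_{|r-a|\le2\ell}(U_r\cup\Gamma_r).
$$
Its rank is at most $2m(4\ell+1)\le10m\ell$. Define
$$
Q_{\ell,t}=\frac1\ell\sum_{a=t}^{t+\ell-1}P_{\ell,a},\qquad M_t=I-\frac1J\sum_{\ell\in\mathcal L}Q_{\ell,t}.
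$$
The matrix $M_t$ is symmetric, and $0\preceq M_t\preceq I$. If $|r-t|\le\ell_0$, every projection that appears in $M_t$ fixes $U_r\cup\Gamma_r$. Hence
$$
M_tx=0\qquad\text{for }x\in U_r\cup\Gamma_r,\quad|r-t|\le\ell_0.\tag{4.1}
$$

*Step 2: a slowly moving generic vector.* Put $N=p^2$ and $I_k=\{t\ge0:|t-kN|\le3N\}$. We claim that for each $k\ge0$ there is a vector $z_k$ with $\sqrt p/2\le\|z_k\|\le2\sqrt p$ and
$$
\|P_{\ell,a}z_k\|\le5\sqrt{m\ell}\qquad(\ell\in\mathcal L,\ a\in I_k),\tag{4.2}
$$
$$
|\langle z_k,M_s(x'-x)\rangle|\le\frac{\sqrt{\ell_0}}J\|x'-x\|\qquad(s,t\in I_k,\ x\in U_s,\ x'\in U_t).\tag{4.3}
$$

To see this, draw $z_k\sim\mathcal N(0,I_p)$. The norm condition holds with probability tending to one as $p\to\infty$. The left-hand side of (4.2) is $1$-Lipschitz in $z_k$ and has mean at most $4\sqrt{m\ell}$. By Gaussian concentration, each inequality (4.2) fails with probability at most $e^{-\ell_0/2}$. Since $\|M_s\|\le1$, each inequality (4.3) fails with probability at most $2e^{-\ell_0/(2J^2)}$.

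There are at most $7p^2J+49p^4m^2$ inequalities, and both failure probabilities decay faster than any power of $p$. A union bound proves the claim for $p\ge p_0$, uniformly in $k$ and in the sets.

The conditions are invariant under $z_k\mapsto-z_k$. We may therefore choose signs successively so that $\langle z_k,z_{k+1}\rangle\ge0$. For $t=(k+\theta)N$ with $\theta\in[0,1)$, set
$$
z(t)=(1-\theta)z_k+\theta z_{k+1}.
$$
Then $\|z(t)\|^2\ge\big((1-\theta)^2+\theta^2\big)p/4\ge p/8$. Thus
$$
\frac{\sqrt p}3\le\|z(t)\|\le2\sqrt p,\qquad\|z(t)-z(s)\|\le\frac{4\sqrt p\,|t-s|}N.\tag{4.4}
$$
Every time within distance $2N$ of $t$ belongs to $I_k\cap I_{k+1}$. By convexity, $z(t)$ satisfies (4.2) and (4.3) for all such time indices.

*Step 3: verification.* Define
$$
H_t=\frac J{\sqrt m}M_tz(t),\qquad G_t=\frac{H_t}{74}.
$$
By (4.2), for large $p$,
$$
\|z(t)-M_tz(t)\|\le5\sqrt{m\sqrt p}\le5p^{3/8}\le\sqrt p/12.
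$$
Hence $\sqrt p/4\le\|M_tz(t)\|\le2\sqrt p$. Since $\frac18\log(2p)\le J\le\log(2p)$, property 1 follows. Property 2 holds with equality, by (4.1) and the symmetry of $M_t$.

Put $\tau=|t-s|$. If $\tau>N$, then $J\le\sqrt p$ gives $\|H_s\|,\|H_t\|\le2p\le2\sqrt\tau$. This implies properties 3 and 4.

Now let $\tau\le N$, and write
$$
H_t-H_s=\frac J{\sqrt m}M_t\big(z(t)-z(s)\big)-\frac1{\sqrt m}\sum_{\ell\in\mathcal L}(Q_{\ell,t}-Q_{\ell,s})z(s).
$$
By (4.4), the first term has norm at most $4p\tau/N\le4\sqrt\tau$. The averaging windows of $Q_{\ell,t}$ and $Q_{\ell,s}$ differ in $2\min\{\tau,\ell\}$ indices, all within distance $2N$ of $s$. By (4.2), the second term has norm at most
$$
10\sum_{\ell\in\mathcal L}\frac{\min\{\tau,\ell\}}{\sqrt\ell}
=10\Big(\sum_{\ell\le\tau}\sqrt\ell+\sum_{\ell>\tau}\frac\tau{\sqrt\ell}\Big)
\le\frac{20\sqrt\tau}{1-2^{-1/2}}\le70\sqrt\tau.\tag{4.5}
$$
This proves property 3.

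Finally,
$$
\langle H_s,x'-x\rangle=\frac J{\sqrt m}\langle z(s),M_s(x'-x)\rangle.
$$
If $\tau\le\ell_0$, this vanishes by (4.1). If $\ell_0<\tau\le N$, its absolute value is at most $\sqrt{\ell_0}\,\|x'-x\|\le\sqrt\tau\,\|x'-x\|$ by (4.3). This proves property 4. ∎

The logarithm comes from (4.5). Each of the $J$ time scales removes a fraction $1/J$ of the component about to be measured, so their effects on a measurement add up. Their contributions to an increment over a given time lag form two geometric series, whose sum is bounded independently of $J$.

### 4.2. Extension to drifting losses

**Lemma 4.2 (Space–time interpolation).** *Let $U_t$ be nonempty finite sets. Suppose that $\|G_t\|\le R$ and that properties 3 and 4 of Lemma 4.1 hold. Then there are $2$-smooth functions $\psi_t:\mathbb R^p\to\mathbb R$ with $|\psi_t|\le R^2/4$ and $|\psi_{t+1}-\psi_t|\le2$, such that*
$$
\psi_t(x)=0,\qquad\nabla\psi_t(x)=G_t\qquad\text{for all }x\in U_t.
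$$

*Proof.* For $x\in U_s$, define
$$
q^\pm_{t,s,x}(u)=\langle G_s,u-x\rangle\pm\big(\|u-x\|^2+2|t-s|\big).
$$
Let $x'\in U_{s'}$ and $\tau=|s-s'|$. Properties 3 and 4 give
$$
\begin{aligned}
\langle G_s,u-x\rangle-\langle G_{s'},u-x'\rangle
&=\langle G_s-G_{s'},u-x'\rangle+\langle G_s,x'-x\rangle\\
&\le\sqrt\tau\,\big(2\|u-x'\|+\|u-x\|\big)\\
&\le\|u-x'\|^2+\|u-x\|^2+\tfrac54\tau.
\end{aligned}
$$
Since $\tau\le|t-s|+|t-s'|$, we conclude that $q^-_{t,s,x}\le q^+_{t,s',x'}$. Moreover, every $q^-$ is at most $R^2/4$, and every $q^+$ is at least $-R^2/4$. Consequently, the functions
$$
\underline\psi_t=\max\Big\{-\frac{R^2}4,\ \sup_{s,\,x\in U_s}q^-_{t,s,x}\Big\},\qquad
\overline\psi_t=\min\Big\{\frac{R^2}4,\ \inf_{s,\,x\in U_s}q^+_{t,s,x}\Big\}
$$
satisfy $-R^2/4\le\underline\psi_t\le\overline\psi_t\le R^2/4$.

Let $F_t$ be the convex envelope of $E_t=\overline\psi_t+\|\cdot\|^2$, and put $\psi_t=F_t-\|\cdot\|^2$. The function $\underline\psi_t+\|\cdot\|^2$ is convex and lies below $E_t$. Hence
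$$
\underline\psi_t\le\psi_t\le\overline\psi_t.
$$
This bounds $|\psi_t|$. For $x\in U_t$, it also gives $|\psi_t(u)-\langle G_t,u-x\rangle|\le\|u-x\|^2$, which yields the required value and gradient at $x$.

To bound the drift, note that $|\overline\psi_{t+1}-\overline\psi_t|\le2$. The convex envelope is monotone and commutes with the addition of constants. Therefore $|\psi_{t+1}-\psi_t|\le2$.

It remains to prove smoothness. As an infimum of quadratics with Hessian at most $4I$, the function $E_t$ satisfies
$$
E_t(u+h)+E_t(u-h)\le2E_t(u)+4\|h\|^2.
$$
The value $F_t(u)$ is the infimum of $\sum_i\lambda_iE_t(x_i)$ over convex combinations $u=\sum_i\lambda_ix_i$. Translating all the $x_i$ by $\pm h$ shows that $F_t$ satisfies the same inequality. Since $F_t$ is finite and convex, $\psi_t$ is continuous and
$$
|\psi_t(u+h)+\psi_t(u-h)-2\psi_t(u)|\le2\|h\|^2.
$$
Every mollification of $\psi_t$ thus has its Hessian between $-2I$ and $2I$. Passing to the locally uniform limit shows that $\psi_t$ is $2$-smooth. ∎

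**Theorem 4.3 (Invisible drift).** *Let $(p,m)$ be admissible and let $L,d>0$. Let $\{\Phi_t^\circ\}$ be any differentiable functions, and let $U_t\subset\mathbb R^p$ be any sets with $1\le|U_t|\le m$. Then there are $L$-smooth functions $\phi_t$ with*
$$
|\phi_{t+1}-\phi_t|\le d,\qquad|\phi_t|\le\frac{pd}m\log^2(2p),
$$
*such that, for every $t$ and every $x\in U_t$,*
$$
\phi_t(x)=0,\qquad\big\|\nabla(\Phi^\circ_t+\phi_t)(x)\big\|\ge\frac{c_0}2\sqrt{\frac{pLd}m}\,\log(2p).\tag{4.6}
$$

*Proof.* Apply Lemmas 4.1 and 4.2 to the sets $\sqrt{L/d}\,U_t$, with $\Gamma_t=\{\nabla\Phi_t^\circ(x):x\in U_t\}$. Define
$$
\phi_t(u)=\frac d2\,\psi_t\big(\sqrt{L/d}\;u\big).
$$
The bounds on smoothness, drift, and amplitude follow by scaling. On $U_t$ we have $\phi_t=0$ and $\nabla\phi_t=\frac12\sqrt{Ld}\,G_t$. By property 2, adding $\nabla\Phi^\circ_t(x)$ cannot decrease the norm of this vector. Property 1 now gives (4.6). ∎

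The theorem applies around any nominal problem $\{\Phi^\circ_t\}$. For $p\ge p_0$, taking $m=2$ also covers deterministic methods that evaluate each loss twice, or that report a decision different from their query.

### 4.3. Optimal resolution

We can now answer Problem 2.4.

**Theorem 4.4 (Price of deterministic probing).** *For all $p\ge1$ and $L,d>0$,*
$$
c\sqrt{pLd}\,\log(2p)\le\operatorname{Res}_{\rm det}\le C\sqrt{pLd}\,\log(2p).
$$
*For $p\ge p_0$ and $1\le m\le\lceil\log^2p\rceil$,*
$$
c\sqrt{\frac{pLd}m}\,\log p\le\operatorname{Res}_m\le C\sqrt{\frac{pLd}m}\,\log p.
$$
*In both cases, each algorithm admits a problem in $\mathcal F(p,L,d)$ on which $\|\nabla\Phi_t(u_t)\|$ is at least the stated lower bound at every time, almost surely.*

*Proof.* The upper bounds follow from Corollary 3.2(b). Indeed, $\Lambda\le8\log(2p)$ for $m=1$, and $\Lambda\le13(\log p)/\sqrt m$ for $m\le2\log^2p$.

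For the lower bounds, take $p_0$ large enough that $\lceil\log^2p\rceil\le p^{1/4}$ for all $p\ge p_0$. Given an algorithm of width at most $m$, let $U_t$ be the sets in Definition 2.2. Apply Theorem 4.3 with $\Phi^\circ_t=0$. The sequence $\Phi_t=\phi_t$ belongs to $\mathcal F(p,L,d)$ and does not depend on the seed.

Compare the run on this sequence with the run under zero measurements, using the same seed. If their measurements agree before time $t$, they choose the same query $u_t$, which lies in $U_t$ almost surely. The next measurement is then $\phi_t(u_t)=0$. By induction the two runs coincide, and (4.6) holds at every query. ∎

Together with (2.1), the theorem shows that every deterministic algorithm is worse than Gaussian direct search by a factor $\Omega(\log p)$. Because the lower bound holds at every time, it also applies to the best-iterate criterion of [1].

Little randomness is needed to close the gap. For $p\ge2$, let $m$ be the power of two in $[\log^2p,\,2\log^2p)$. Algorithm 1 then uses fewer than $2\log\log p+1$ random bits per sweep. By Corollary 3.2(b), its resolution is $O(\sqrt{pLd})$.

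The separation does not rely on nonconvexity.

**Corollary 4.5 (Strongly convex losses).** *For every deterministic algorithm, there is a problem in $\mathcal F(p,L,d)$ with $(L/2)$-strongly convex losses on which, for every $t$,*
$$
\|\nabla\Phi_t(u_t)\|\ge\frac{c_0}4\sqrt{pLd}\,\log(2p),\qquad\Phi_t(u_t)-\min_u\Phi_t(u)\ge\frac{c_0^2}{32}\,pd\log^2(2p).
$$

*Proof.* Run the algorithm on the static loss $\Phi^\circ(u)=\frac{3L}8\|u\|^2$, and put $U_t=\{u_t\}$. Apply Theorem 4.3 with $m=1$ and smoothness constant $L/4$. The losses $\Phi_t=\Phi^\circ+\phi_t$ are $L$-smooth, $(L/2)$-strongly convex, and uniformly bounded below. As in the previous proof, they produce the same run. The first bound is then (4.6). The second follows from $\Phi_t(u)-\min\Phi_t\ge\|\nabla\Phi_t(u)\|^2/(2L)$. ∎

## 5. Application to control of dynamical systems

In the equilibrium-selection problem of [1, Section 4], a controller drives a plant
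$$
x_{t+1}=f(x_t,u_t,w_t),\qquad y_{t+1}=h(x_{t+1},w_t),
$$
and observes $\Psi(u_t,y_{t+1})$. The maps $f$ and $h$ are Lipschitz, $f$ is a contraction in the state, and $\Psi$ is Lipschitz in the output. The goal is to track stationary points of the reduced cost $\Phi_t(u)=\Psi(u,y_{\rm ss}(u,w_t))$, where $y_{\rm ss}$ is the steady-state output. Both periodic [18] and stochastic [19] dithers are used for such tasks.

**Corollary 5.1 (Deterministic and randomized controllers).** *Let $L,d>0$. For every deterministic controller, there are a plant and a cost as above, with reduced costs in $\mathcal F(p,L,d)$ under the scalar disturbance $w_t=td$, such that*
$$
\|\nabla\Phi_t(u_t)\|\ge c\sqrt{pLd}\,\log(2p)\qquad\text{for all }t.
$$
*On the same plant, the Gaussian controller of [1] with probing radius $4\sqrt{d/L}$ has long-run average expected gradient norm at most $9\sqrt{pLd}$.*

*Proof.* Let $\{\phi_t\}$ be the losses built for this controller in the proof of Theorem 4.4. Set $f(x,u,w)=u$ and $\Psi(u,y)=y$. Define $h(x,td)=\phi_t(x)$, interpolate linearly in $w$, and put $h(x,w)=\phi_0(x)$ for $w<0$.

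The map $f$ does not depend on the state, so it is a contraction. The map $h$ is $1$-Lipschitz in $w$. It is also Lipschitz in $x$, by Lemma A.1 and the uniform bound on $|\phi_t|$. Finally,
$$
\Psi(u_t,y_{t+1})=\Phi_t(u_t)=\phi_t(u_t).
$$
The two claims are therefore Theorem 4.4 and (2.1). ∎

The plant in this proof settles in one step, and the disturbance is a known ramp. The loss is caused only by the predictability of the probing signal, and no choice of dither frequencies, amplitudes, or filters removes it in the worst case.

## 6. Conclusions

With one evaluation per step, deterministic algorithms track stationary points of smooth drifting losses to accuracy $\Theta(\sqrt{pLd}\log p)$. Allowing $m$ values per probe improves this by a factor of order $\sqrt m$, until the guarantee of Gaussian probing is reached at $m\approx\log^2p$. A single comparison-based method is optimal throughout this range.

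The constants have not been optimized, so the separation is a statement about growth in $p$. Also, width limits the number of values a probe can take, which differs from limiting the rate at which random bits are consumed. The smallest bit rate that gives resolution $O(\sqrt{pLd})$ remains open.

## Appendix A. Auxiliary results

### A.1. Variation of the gradient

The following is the classical Landau inequality.

**Lemma A.1 (From values to gradients).** *If $F_1$ and $F_2$ are $L$-smooth and $|F_1-F_2|\le a$ on $\mathbb R^p$, then $\|\nabla F_1-\nabla F_2\|\le2\sqrt{La}$. In particular, under Assumption 2.1,*
$$
\|\nabla\Phi_t(u)-\nabla\Phi_s(u)\|^2\le4L\sum_{r=s}^{t-1}d_r\qquad(s<t).
$$

*Proof.* The function $F=F_1-F_2$ is $2L$-smooth. For a unit vector $e$ and $h>0$,
$$
2a\ge F(u+he)-F(u-he)\ge2h\langle\nabla F(u),e\rangle-2Lh^2.
$$
Thus $\|\nabla F(u)\|\le a/h+Lh$. Minimizing over $h$ gives the claim. ∎

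### A.2. Sampling a moving vector

**Lemma A.2 (Dyadic bound with a random phase).** *Let $g_0,\dots,g_{n-1}\in\mathbb R^p$ and $a_0,\dots,a_{n-1}\ge0$ satisfy $\|g_j-g_i\|^2\le\sum_{r=i}^{j-1}a_r$ for all $i<j$. Put $A=\sum_ra_r$. If $\sigma$ is uniform on $\Sigma_m$, then*
$$
\Big(\mathbb E\sum_{i<n}\langle g_i-g_0,v_{i+\sigma}\rangle^2\Big)^{1/2}\le2\Big(8+\frac{\log p}{\sqrt m}\Big)\sqrt A.
$$

*Proof.* Put $S=\lceil\log n\rceil$ and $\pi_j(i)=2^j\lfloor i/2^j\rfloor$. Then
$$
g_i-g_0=\sum_{j=0}^{S-1}\big(g_{\pi_j(i)}-g_{\pi_{j+1}(i)}\big).
$$
Fix $j$. The $j$th summand vanishes unless $i$ lies in one of the blocks
$$
I_s=[s+2^j,\,s+2^{j+1})\cap[0,n),\qquad s\text{ a nonnegative multiple of }2^{j+1}.
$$
On a nonempty block $I_s$, it equals the fixed vector $\zeta_s=g_{s+2^j}-g_s$. The intervals $[s,s+2^j)$ are disjoint, so $\sum_s\|\zeta_s\|^2\le A$.

Distinct phases are at cyclic distance at least $\nu$, and $m\nu\ge n/2$. A given residue therefore belongs to $I_s+\sigma$ for at most $1+2^j/\nu$ phases, that is, with probability at most $1/m+2^{j+1}/n$. The first identity in (3.1) gives
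$$
\mathbb E\sum_s\sum_{i\in I_s}\langle\zeta_s,v_{i+\sigma}\rangle^2\le4A\Big(\frac1m+\frac{2^{j+1}}n\Big).
$$
By Minkowski's inequality, the quantity in the statement is at most
$$
2\sqrt A\sum_{j=0}^{S-1}\Big(\frac1{\sqrt m}+\sqrt{\frac{2^{j+1}}n}\Big)\le2\sqrt A\Big(\frac S{\sqrt m}+5\Big),
$$
where we used $2^S<2n$. The claim follows from $S\le\log p+3$. ∎
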